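# Hiding and Revealing in the Werewolf Game: A Geometric-Mean Threshold for Citizens Who Can Prove Their Role

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the honesty rule of *Wang* (2024), a prophet in the Werewolf Game can prove her role on a day of her choice. We ask how many such players the citizen group needs when its communication is public. There are $n$ players, $m<n/2$ werewolves and $d$ prophets, and each prophet has a fixed number $k$ of checks for the whole game. For $k=0$ and $m/\sqrt n\to\infty$, we prove that the optimal winning probability of the citizen group jumps from $o(1)$ to $1-o(1)$ at $d\sim\sqrt{m(n-m)}$, the geometric mean of the two group sizes. For $k\ge1$, we locate the threshold within a factor of two, among strategies in which no prophet acts on her results before revealing and with $m/n$ bounded below $1/2$ by a fixed margin. In the balanced game $m=\Theta(\sqrt n)$, such strategies gain nothing asymptotically from $o(n^{3/4})$ prophets, while $O(n^{3/4})$ prophets suffice to win with probability tending to one. Random voting followed by revelation on a fixed day gains nothing from $o(n)$ prophets.

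## 1 Introduction

### 1.1 Game Description

In the Werewolf (or Mafia) Game, a few werewolves who know one another hide among citizens who do not. The werewolves remove one player every night, and a public vote removes one every day.

Under the honesty rule, a prophet has two powers. She can check other players, and she is believed when she reveals her role. The second power is hard to exploit. A prophet who reveals is removed by the werewolves, and one who hides may be voted out by her own group. Any scheme that shields hidden prophets from the vote can also be used by werewolves. This paper measures how much the citizen group can gain despite these obstacles.

### 1.2 Literature Review

Three lines of work are relevant.

1. **Games without a prophet.** *Braverman* et al. (2008) showed that the balanced number of werewolves has order $\sqrt n$. *Yao* (2008) and *Migdał* (2010) gave sharper bounds and exact formulas. Recent studies include *Stock and da Silva* (2026) and *Huang and Xiao* (2026). *Wang* (2024) observed that the werewolves can profit from forcing a tie, and derived the corrected winning probability $w(n,m)$.
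2. **Games with prophets.** *Braverman* et al. showed that one prophet who checks every night can withstand linearly many werewolves, using private messages, anonymous ballots and disclosure of roles at death. They also treated several such prophets. *Wang* dropped these devices and introduced the honesty rule. He optimized the revelation time of one prophet, with random voting until she reveals, and asked how several prophets should coordinate.
3. **General hidden-role games.** *Carminati* et al. (2023) defined the value of such a game by letting the informed group best respond to the strategy of the uninformed group. We use this criterion.

We study Wang's coordination question for $d$ prophets with a fixed number $k$ of checks each. The case $k=0$ isolates the honesty rule, and is the role that players know as the Innocent Child. Call a strategy *sealed* if no prophet acts on her check results before revealing. **For $k=0$, every strategy is sealed.** For fixed $\varepsilon>0$ and $\delta\in(0,1)$, we prove the following as $n\to\infty$.

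- **A better strategy (Claim 3).** Let $n\ge(2+\varepsilon)m$. A sealed strategy wins with probability $1-o(1)$ if $k=0$ and $d\ge(1+\varepsilon)\sqrt{m(n-m)}$, or if $k\ge 1$ and $(k+1)d\ge(2+\varepsilon)\sqrt{m(n-m)}$.
- **A limit on further improvement (Claim 4).** If $(k+1)d\le\delta\sqrt{m(n-m)}$, no sealed strategy guarantees more than $1-w(n,\lfloor(1-\delta)^{3/2}m\rfloor)+o(1)$.
- **The cost of random voting (Claim 8).** If $d=o(n)$, the many-prophet version of Wang's "rule of thumb" guarantees at most $1-w(n,m)+o(1)$.

In the balanced game, the number of prophets needed therefore falls from order $n$ under the rule of thumb to order $n^{3/4}$, and no sealed strategy lowers it further. We know of no earlier threshold for these roles. Our results do not cover prophets with unlimited checks.

Some ingredients are not new. The idea that werewolves can run the citizens' own strategy is from *Braverman* et al., and our supermartingales extend those in their Claims 3 and 8. Letting a plain villager offer to be voted out is a familiar tactic among players. The main new step is a potential function that controls every way of shielding and revealing prophets (Claim 6).

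## 2 Background of the Werewolf Game

### 2.1 Role Set

The following roles are assigned to $n$ seats uniformly at random, where $1\le m<n/2$.

| Role | Number | Group | Special power |
|---|---|---|---|
| Villager | $n-m-d$ | Citizen | None |
| Prophet | $d$ | Citizen | May reveal; may check $k$ group affiliations in total, at most one per night |
| Werewolf | $m$ | Werewolf | Knows the other werewolves |

Throughout, $k$ is fixed and $b=k+1$. "With high probability" means with probability $1-o(1)$ as $n\to\infty$.

### 2.2 Gameplay and Strategies

Play follows *Wang* (2024). Each round starts at *dusk*. In the night, the werewolves eliminate one living player, who may be one of their own. In the day, all players make simultaneous public announcements and then cast simultaneous public votes. The player with the most votes is eliminated, with ties broken uniformly. Eliminated roles are not disclosed, and citizens have no private channel. A group wins when the other is extinct.

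A *program* prescribes a player's actions at every history, as a function of that player's information and of a private random tape. Tapes are independent. A *strategy* $\sigma$ of the citizen group gives each seat a villager program and a prophet program. The werewolves know $\sigma$, act jointly, and have no computational limits. We write $c(\sigma)$ for the infimum of the citizens' winning probability over all werewolf strategies.

We write $(x)_j=x(x-1)\cdots(x-j+1)$. The *maximal inequality* states that a nonnegative supermartingale ever exceeds $A$ times its initial value with probability at most $1/A$.

## 3 Game without a Prophet

Wang's formula for the werewolves' winning probability, from a dusk with $n$ players and $m$ werewolves, is

$$
w(n,m)=\begin{cases}
0,& m=0,\\
1,& m\ge n/2,\\
7/8,&(n,m)=(5,2),\\
\frac{n-1-m}{n-1}\,w(n-2,m)+\frac{m}{n-1}\,w(n-2,m-1),&\text{otherwise.}
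\end{cases}\tag{1}
$$

We need the fact that his "all-in" idea secures this probability against arbitrary programs.

**Claim 1.** Fix for each of $n$ seats a program that depends only on the public history. Place $m$ werewolves uniformly at random, and let the other seats follow their programs. Knowing only the programs of their own seats, the werewolves can win with probability at least $w(n,m)$.

**Proof.** If they are at least half of the players at dusk, they eliminate a citizen and control all later votes.

Otherwise, they eliminate a uniformly random citizen and follow their programs by day. Given the history and the roles of the dead, all placements of the living werewolves have equal likelihood. The vote therefore hits a werewolf with probability $m/(n-1)$.

The exception is the state $(5,2)$. There they speak according to their programs, but both vote for the same citizen. A werewolf can then be eliminated only if both citizens vote for the same werewolf. Among the six pairs of living players, at most three have programs that vote for a common third player. So this event has probability at most $1/2$. The citizens must then win this tie and also the final one-against-one tie. Their winning probability is at most $1/8$. ∎

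We also need three estimates, proved in the Appendix.

**Claim 2.**

(a) $0\le w(n,m+1)-w(n,m)\le\sqrt{5/n}$.

(b) $1-w(n,m)\le\sqrt{2n}/(m+1)$.

(c) If $m=O(\sqrt n)$, $N\le n$, $N\equiv n \pmod 2$ and $N\to\infty$, then $w(n,m)\le w(N,\lfloor m\sqrt{N/n}\rfloor)+o(1)$.

## 4 Game with Many Prophets

### 4.1 The Honesty Rule

During the announcements, a prophet may *reveal*, and no other player can. Revealing makes her role and all her past checks public. Each later check of hers is published the next day if she is alive. All other messages are unverifiable.

This is how Wang uses the rule: it prevents impersonation of a prophet. If every statement were verifiable, every citizen could prove innocence, which is the case $k=0$, $d=n-m$.

A strategy is *sealed* if, until a prophet reveals, her actions do not depend on the results of her checks. They may depend in any way on her role, her tape and the public history.

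### 4.2 The Volunteer Strategy

The idea is to spend the votes on villagers who offer themselves, a few at a time, so that the werewolves learn little about who the prophets are. Prophets then die only at night. Informally, when $C$ citizens remain, about $d\sqrt{C/(n-m)}$ of them are prophets. This number reaches $m$ at $C=m$ exactly when $d=\sqrt{m(n-m)}$.

**Claim 3.** Fix $\varepsilon>0$ and let $n\ge(2+\varepsilon)m$. Suppose that either

- $k=0$ and $d\ge(1+\varepsilon)\sqrt{m(n-m)}$, or
- $k\ge1$ and $bd\ge(2+\varepsilon)\sqrt{m(n-m)}$.

Then some sealed strategy has $c(\sigma)=1-o(1)$. For $k=0$, the condition $n\ge(2+\varepsilon)m$ follows from $d\le n-m$.

**Proof.** If $m<n^{1/4}$, use the standard lottery: the players announce uniform residues modulo the number of living players, and vote out the player indexed by the sum. While at least $n^{1/3}$ players live, the citizens control the vote. A given werewolf survives this period with probability $O(n^{-1/3})$, so with high probability none does.

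Now let $m\ge n^{1/4}$. Put $\eta=(\ln n)^{-2}$ and $N_1=(2+\varepsilon/4)m$. Let $N$ and $P$ be the current numbers of players and prophets.

*Hiding phase.* The citizens keep a public queue. On a day when it has no living member, they hold a *call*. Each villager volunteers independently with probability $\eta$, no prophet volunteers, and everyone who volunteers joins the queue. Each day, the citizens vote for the living queue member with the lowest seat. If a call is empty, they vote for the lowest living seat. No checks are used.

The phase ends at the first dusk that follows an empty call or has $N\le N_1$. During the phase, the citizens have a strict majority.

Say that a call is *regular* if at most $2\eta N$ citizens volunteer, and if it is nonempty whenever at least $\ln^4n$ villagers live. By the Chernoff bound and a union bound, all calls are regular with high probability. We stop the processes below at the first irregular or empty call, or at the end of the phase. If the werewolves die out earlier, the citizens have won.

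*Number of surviving prophets.* Consider a dusk with a nonempty queue. Suppose the latest call had $N_c$ players and $q\le2\eta N_c$ citizen volunteers. At most $q+m$ votes have taken place since, so $N\ge N_c-2(q+m)$. Since $N>2m$, we get $(1-4\eta)N_c\le2N$, and hence $q\le5\eta N\le10\eta(N-m)$. At every dusk, the number $G$ of citizens outside the queue therefore satisfies

$$G\ge(1-10\eta)(N-m).$$

Given the werewolves' information and the roles of the dead, the prophets form a uniform subset of these $G$ citizens, because all placements give the calls the same likelihood. A night victim among them is thus a prophet with probability $P/G$.

Let $x$ be the product of $1-1/G$ over the nights with such a victim. Then $P/x$ is a martingale, and $(P)_2/x^2$ is a supermartingale because $1-2/G\le(1-1/G)^2$. Summing over $N=n,n-2,\dots$ with $N>N_1$ gives

$$\ln\frac1x\le(1+O(\eta))\sum_N\frac1{N-m}\le\frac12\ln\frac{n-m}{m}+o(1).$$

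So $x\ge x_0$ for a deterministic $x_0=(1-o(1))\sqrt{m/(n-m)}$. At the stopping time,

$$\operatorname{Var}(P/x)=\mathbb E[(P)_2/x^2]+\mathbb E[P/x^2]-d^2\le d/x_0=o(d^2),$$

since $dx_0=\Omega(m)$. The vote after an empty call costs at most one more prophet. By Chebyshev's inequality, with high probability the phase ends with

$$P\ge(1-o(1))\,d\sqrt{m/(n-m)}.$$

At that dusk, the number $Q$ of other players satisfies $Q\le N_1-P$ or $Q\le m+\ln^4n$.

*Revealing phase.* All prophets reveal on the next day.

If $k=0$, then $P\ge(1+\varepsilon-o(1))m$, so in both cases $P-Q\ge\varepsilon m/2$. The prophets vote out one other player per day and lose at most one member per night. They keep their majority and win.

If $k\ge1$, then $bP\ge(2+\varepsilon-o(1))m$ and $kP\ge bP/2$, so in both cases $kP-Q\ge\varepsilon m/3$. On the next $k$ nights, the prophets divide the unchecked players among themselves by seat order. Eliminations during these rounds cost $O(1)$ checks, so every living player is classified. There are still $N_1-O(1)>2m+2$ players. The citizens therefore keep their majority while voting out one werewolf per day. ∎

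### 4.3 A Bound for All Sealed Strategies

The citizens have many other options. They could stagger revelations, audit players who never volunteer, or use gradual signals. The next claim covers all of these.

**Claim 4.** Fix $\delta\in(0,1)$. If $bd\le\delta\sqrt{m(n-m)}$, then every sealed strategy satisfies

$$c(\sigma)\le1-w\big(n,\lfloor(1-\delta)^{3/2}m\rfloor\big)+o(1),$$

uniformly in $m$, $d$ and $\sigma$. For $k=0$, this holds for every strategy.

Passing to a subsequence, we may assume $m/\sqrt n\to\lambda\in[0,\infty]$. For $\lambda=0$ the bound is trivial by Claim 2(a), so let $\lambda>0$.

#### The werewolves' strategy

The werewolves choose $f=\lceil\delta m\rceil$ of their members uniformly at random as *impostors*. The other $m-f$ are *sleepers*. Each sleeper runs the villager program of his seat, and each impostor runs the prophet program of his seat. Since $\sigma$ is sealed, an impostor needs no check results to do so.

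A player becomes *exposed* when the player's program calls for revealing, or when a check on that player is published. All other players are *hidden*. An exposed werewolf abandons his program and takes fixed default actions. Exposed citizens are publicly known.

There are two kinds of night.

- On a *priority night*, some exposed citizen is alive, and the werewolves eliminate the one with the lowest seat.
- On an *ordinary night*, no exposed citizen is alive, and they eliminate a uniformly random citizen.

Let $N_*\to\infty$ be an integer of the same parity as $n$, chosen below. We follow play until the first dusk $T$ at which at most one citizen lives or only $N_*$ players live. In the first case the werewolves win. Otherwise we say that play *reaches the endgame*.

If the werewolves die out before $T$, we continue the process formally under the same rules. Every outcome that we count as a werewolf victory has werewolves alive at $T$, so this is harmless.

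#### The observer

Let $\mathcal S$ be the set of prophets and impostors. Consider an observer who knows $\mathcal S$, the tapes of all programs, the public history, and the roles of all exposed or eliminated players. The observer then knows these counts of living players.

| Symbol | Meaning |
|---|---|
| $N$ | all players |
| $P$, $F$ | hidden prophets, hidden impostors |
| $V$, $M$ | hidden villagers, hidden sleepers |
| $C=P+V$ | hidden citizens |
| $K$ | exposed citizens |

We process simultaneous exposures and publications one at a time. A hidden member of $\mathcal S$ who is voted out is treated as first exposed and then removed.

**Uniformity.** *Given the observer's information, all placements of the $P$ prophets among the hidden living members of $\mathcal S$, and of the $M$ sleepers among the other hidden living players, are equally likely.*

This holds initially. Every announcement, vote and check target is determined by what the observer knows, and tie-breaks are independent of roles. So the observer learns about roles in only two ways. The first is by being told the role of a player selected from known information. The second is by seeing the victim of an ordinary night, which has likelihood $1/C$ under every placement in which that player is a citizen. Both preserve uniformity.

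#### The night factor

Let $y$ start at $1$ and be multiplied by $C/(C-1)$ on each ordinary night, where $C\ge2$ is the value at dusk. Ordinary nights raise the ratio of werewolves to citizens by about this factor, both inside and outside $\mathcal S$.

**Claim 5.** Let $j\ge1$ be an integer and $A>1$. Each of the following holds at all times up to $T$ with probability at least $1-A^{-j}$:

$$y\,(P-j+1)\le A\,\frac df\,(F+j),\tag{2}$$

$$y\,(V-j+1)\le A\,\frac n{m-f}\,(M+j).\tag{3}$$

**Proof.** Let $R=y^j(P)_j/(F+j)_j$. Once $P<j$, it stays zero, so assume $P\ge j$.

When a hidden member of $\mathcal S$ is exposed and $F\ge1$, uniformity shows that $R$ is multiplied in expectation by

$$\frac P{P+F}\cdot\frac{P-j}P+\frac F{P+F}\cdot\frac{F+j}F=1.$$

If $F=0$, it decreases. On an ordinary night, the expected factor is $(1-j/C)(1-1/C)^{-j}\le1$. No other step changes $R$.

Thus $R$ is a nonnegative supermartingale with initial value at most $(d/f)^j$. For $P\ge j$ we have $R\ge\big(y(P-j+1)/(F+j)\big)^j$, so the maximal inequality gives (2). For (3), use $(V,M)$ and the steps at which a hidden player outside $\mathcal S$ is exposed or voted out. ∎

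Without prophets, $y^2$ grows at least like $n/N$. Priority nights slow this growth. The next claim, which is the core of the proof, bounds the total loss.

**Claim 6.** Take $N_*\sim n^{1/50}$. With high probability, if play reaches the endgame, then

(i) $y^2(N_*+1)\ge(1-\delta-o(1))\,n$ at time $T$, and

(ii) $bP\le\beta(N+1)$ just after the last ordinary night, where $\beta=n^{-1/40}$.

**Proof.** Let $U$ be the number of unpublished checks, used or unused, belonging to living exposed prophets. Define

$$L=K+U+bP,\qquad H=N-2L.$$

The quantity $L$ never increases. Exposing a prophet moves $b$ units from $bP$ to $K+U$. Publishing a check lowers $U$ by one, which pays for any villager it exposes.

Consequently, exposures and publications do not lower $H$, a vote lowers it by at most one, and a priority night raises it by at least one.

Put $\alpha=bd/f$, and define

$$Z=y^2H-(y-\alpha)^2F,\qquad D=byP-\alpha F.$$

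The hypothesis on $d$ gives $\alpha^2f\le\delta(n-m)$. Initially $H=n-2\alpha f$, so

$$Z_0=n-f-\alpha^2f\ge(1-\delta)n-1.$$

*Step 1: changes in $Z$.* Since $F$ never increases, exposures and publications do not lower $Z$. A vote lowers $Z$ by at most $y^2$, and a priority night raises it by at least $y^2$.

Just before and just after an ordinary night we have $K=U=0$, and hence

$$Z=y^2(N-F)-2yD-\alpha^2F.$$

Let primes denote values after that night. Since $N-F\ge C$, the first term increases by at least

$$y'^2(C-1)-y^2C=y^2\,\frac C{C-1}\ge y^2.$$

Thus $Z'-Z\ge y^2-2(y'D'-yD)$. Pairing each vote with the following night, we obtain at every dusk

$$y^2H\ \ge\ Z\ \ge\ Z_0-y^2-2\sum(y'D'-yD),\tag{4}$$

where the sum runs over the ordinary nights so far.

*Step 2: small $y$.* Put $y_*=n^{1/20}\sqrt{n/f}$. Since $f=\Omega(\sqrt n)$ and $\alpha^2f\le n$,

$$y_*^2=O(n^{0.6}),\qquad \alpha\le n^{-1/20}y_*,\qquad d\le\sqrt{fn}.$$

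Consider the ordinary nights that begin with $y<y_*$. They have $y'\le2y_*$. Split each term of the sum as

$$y'D'-yD=y'(D'-D)+(y'-y)D.$$

The value $y'$ is known at dusk, and $\mathbb E[y'P']=yP$. So the terms $y'(D'-D)$ are martingale differences, with conditional variance at most $b^2y'^4P/C$. The sum of $P/C$ over ordinary nights has expectation at most $d$, since that expectation counts the prophets killed on those nights. The total variance is therefore

$$O(y_*^4d)=O(n^{2.7}f^{-3/2})=O(n^{1.95}).$$

By Kolmogorov's inequality for martingales, all partial sums of these terms are at most $n^{0.99}$ with high probability.

Next apply (2) with $A=1+n^{-1/10}$ and $j=\lceil n^{1/5}\rceil$. With high probability, whenever $y<y_*$,

$$D\le n^{-1/10}\alpha f+O(jy_*).$$

The increments $y'-y$ are positive and sum to at most $2y_*$. All partial sums of the terms $(y'-y)D$ are thus at most

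$$2n^{-1/10}y_*\alpha f+O(jy_*^2)=O(n^{0.95}).$$

By (4), with high probability

$$y^2H\ge(1-\delta-o(1))\,n\tag{5}$$

at every dusk up to and including the first one with $y\ge y_*$, or up to $T$ if that comes earlier.

*Step 3: large $y$.* Apply (2) with $j=1$ and $A=n^{1/40}$. With high probability, whenever $y\ge y_*$,

$$bP\le n^{-1/40}(F+1).\tag{6}$$

Since $P$ is an integer, this implies $F\ge2bP$ for large $n$. At the dusk before an ordinary night we then have $H=N-2bP\ge C$.

For any $h\ge C$,

$$\frac{h-1}{h+1}\ge\frac{C-1}{C+1}\ge\Big(1-\frac1C\Big)^2,\qquad\text{so}\qquad y'^2(h-1)\ge y^2(h+1).\tag{7}$$

A round with an ordinary night lowers $H$ by at most two. By (7), it does not lower $y^2(H+1)$. A round with a priority night lowers neither $H$ nor $y$. Together with (5) and $H\le N$, this proves (i).

Finally, (i) forces $y\ge y_*$ at time $T$, because $y_*^2(N_*+1)=o(n)$. The factor $y$ has not changed since the last ordinary night, so (6) gives (ii). ∎

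It remains to turn the bound on $y$ into a winning probability. For later use we also allow $\delta=0$, which means that there are no impostors. Inequality (3) remains valid in that case.

**Claim 7.** Let $\delta\in[0,1)$ and $\lambda>0$. Let $N_*\le\sqrt n$ have the parity of $n$, with $N_*\to\infty$ and $\beta N_*\to0$. Suppose that, with high probability, (i) and (ii) hold for these $N_*$ and $\beta$ whenever play reaches the endgame. Then the werewolves can win with probability at least $w(n,\lfloor(1-\delta)^{3/2}m\rfloor)-o(1)$.

The proof is in the Appendix. Claims 6 and 7 together prove Claim 4.

### 4.4 The Rule of Thumb

Wang's rule of thumb fixes the day of revelation in advance. With many prophets, we call a sealed strategy a *rule of thumb* if all prophets reveal on one predetermined day and all earlier votes follow the uniform lottery. Play from that day on is arbitrary.

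**Claim 8.** If $d=o(n)$, every rule of thumb satisfies $c(\sigma)\le1-w(n,m)+o(1)$.

**Proof.** As before, assume $m/\sqrt n\to\lambda>0$. The werewolves use the strategy of Section 4.3 with $\delta=0$. Choose $\beta\to0$ with $d/(\beta n)\to0$, and then choose $N_*$ as Claim 7 requires.

Before the revelation, all nights are ordinary and all votes are uniform. Since $C\le N$, the ratio $P/N$ is a supermartingale with respect to the roles and the history of play. With high probability, $bP\le\beta N$ throughout this period. After the revelation $P=0$. This gives (ii).

By (7) with $h=N$, we have $y^2(N+1)\ge n$ at every dusk up to and including the first one after the revelation. At that dusk $L\le\beta(N+2)$, so $y^2(H+1)\ge(1-4\beta)n$. From then on $P=0$, so $H=N\ge C$ before each ordinary night. As in Step 3 above, $y^2(H+1)$ does not decrease. This gives (i), whether or not the revelation precedes $T$. Claim 7 completes the proof. ∎

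### 4.5 Examples

**A large werewolf group.** Let $k=0$ and $m/\sqrt n\to\infty$. Claims 2(b), 3 and 4 give, for every fixed $\varepsilon\in(0,1)$,

$$
\sup_\sigma c(\sigma)\longrightarrow\begin{cases}0,&d\le(1-\varepsilon)\sqrt{m(n-m)},\\[2pt]1,&d\ge(1+\varepsilon)\sqrt{m(n-m)},\end{cases}
$$

where the supremum is over all strategies. In particular, for $n^{3/4}\ll d\ll n$, the critical number of werewolves is $(1+o(1))\,d^2/n$.

**The balanced game.** Let $m\sim\lambda\sqrt n$ with $0<\lambda<\infty$, and fix any $k$. Theorem 1 of *Braverman* et al. bounds the werewolves' winning probability under random play below by a positive function of $\lambda$. *Wang* shows that $w$ is at least this probability, so $w(n,m)$ is bounded away from zero. Claims 3 and 8, and Claim 4 with $\delta\downarrow0$ combined with Claim 2(a), give the following guarantees.

| Number of prophets | Rule of thumb | Best sealed strategy |
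|---|---|---|
| $d=o(n^{3/4})$ | at most $1-w(n,m)+o(1)$ | at most $1-w(n,m)+o(1)$ |
| $3\sqrt\lambda\,n^{3/4}\le d=o(n)$ | at most $1-w(n,m)+o(1)$ | $1-o(1)$ |

For $k=0$ the constant is also exact. A guarantee of $1-o(1)$ is possible if $d\ge(1+\varepsilon)\sqrt\lambda\,n^{3/4}$, and impossible if $d\le(1-\varepsilon)\sqrt\lambda\,n^{3/4}$.

## 5 Conclusion

Against $m\gg\sqrt n$ werewolves, the ability to prove one's role becomes decisive when the number of its holders reaches the geometric mean of the two group sizes. At this threshold, a simple form of coordination is asymptotically optimal. Villagers volunteer for elimination, and the prophets reveal together when about $2m$ players remain or the volunteers run out.

Three questions remain open.

1. **Unsealed strategies.** For $k\ge1$, can prophets gain by acting on their results while hidden? Claim 4 does not cover this, because the uniformity property fails.
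2. **The constant for $k\ge1$.** For sealed strategies, we place the critical value of $(k+1)d/\sqrt{m(n-m)}$ between $1$ and $2$. What is it?
3. **The critical window.** For $k=0$, $m\sim\lambda\sqrt n$ and $d\sim\kappa n^{3/4}$ with $0<\kappa^2<\lambda$, what is the optimal winning probability asymptotically?

## Appendix

### Proof of Claim 2

(a) Put $\Delta(n,m)=w(n,m+1)-w(n,m)$. For $n\le5$, direct evaluation gives $0\le\Delta\le1$. For $m\ge n/2$, we have $\Delta=0$. For $n\ge6$, the last line of (1) is valid for all $0\le m\le n-1$, if a term with coefficient zero is omitted. Hence, for $m<n/2$,

$$\Delta(n,m)=\frac{n-2-m}{n-1}\,\Delta(n-2,m)+\frac m{n-1}\,\Delta(n-2,m-1).$$

The coefficients are nonnegative and sum to $\frac{n-2}{n-1}\le\sqrt{\frac{n-2}n}$. Induction gives (a).

(b) We show by induction that, for $0\le m\le n$,

$$1-w(n,m)\le\frac{\sqrt2\,(n-m)}{(m+1)\sqrt{n+1}}.$$

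The first three cases of (1) are immediate. In the last case, the inductive hypothesis gives the bound

$$\frac{\sqrt2\,(n-1-m)}{(m+1)\sqrt{n-1}}.$$

This suffices, because $\frac{n-1-m}{n-m}\le\frac{n-1}n\le\sqrt{\frac{n-1}{n+1}}$.

(c) Start a chain at $(r,s)=(n,m)$. At each step, lower $r$ by two, and lower $s$ by one with probability $s/(r-1)$, computed before the step. Stop when $r=N$ or $s\ge r/2$. By (1), $w(r,s)$ is a martingale.

For every $j$, the process $(s)_j/r^{j/2}$ is a supermartingale, since

$$1-\frac j{r-1}\le\Big(1-\frac1{r-1}\Big)^j\le\Big(\frac{r-2}r\Big)^{j/2}.$$

Take $j=\lceil N^{1/4}\rceil$ and $A=1+N^{-1/8}$. By the maximal inequality, with high probability $s\le Am\sqrt{r/n}+j$ throughout. This is less than $r/2$ for all $r\ge N$ when $N$ is large. So with high probability the chain ends at $r=N$ with $s\le m\sqrt{N/n}+o(\sqrt N)$. Part (a) now gives (c). ∎

### Proof of Claim 7

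If play does not reach the endgame, the werewolves win. Suppose that it does. With high probability, (i) and (ii) hold, and so does (3) with $j=\lceil N_*^{1/4}\rceil$ and $A=1+N_*^{-1/8}$. We condition on the observer's information at $T$, which determines these events.

*Only hidden villagers remain among the citizens.* Let $N'$ and $P'$ be the values just after the last ordinary night. At that moment $L=bP'$. Each later night is a priority night and lowers $L$, so there are at most $bP'$ of them. By (ii),

$$N'\le N_*+1+2bP'\le N_*+1+2\beta(N'+1).$$

Hence $N'+1\le2N_*$ and $bP'\le2\beta N_*<1$ for large $n$. So $L=0$ from then on, and $P=K=0$ at time $T$.

*Many sleepers remain.* If $V\le N_*/2$, the werewolves are at least half of the players and win. Suppose $V>N_*/2$, and fix finite constants

$$0<\lambda_1<\lambda_2<(1-\delta)^{3/2}\lambda.$$

By (3) and (i),

$$M+j\ge(1-o(1))\,(1-\delta)^{3/2}\,\frac m{\sqrt n}\cdot\frac V{\sqrt{N_*}}.$$

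Since $j=o(\sqrt{N_*})$, we get $M\ge\lambda_2V/\sqrt{N_*}$ for large $n$. In particular, $M\to\infty$.

*The werewolves contain a nearly uniform set.* Let $\Pi$ be the set of the $V+M$ hidden living players outside $\mathcal S$. It consists of all living citizens and all hidden sleepers, so the werewolves know it. Every living player outside $\Pi$ is a werewolf.

Put $\ell=\lfloor\lambda_1\sqrt{N_*}\rfloor$. The werewolves draw a number $X$ with the law of $|B\cap\Pi|$, where $B$ is a uniform $\ell$-subset of the living players. This law is hypergeometric, so

$$\operatorname{Var}X\le\mathbb EX=\frac{\ell\,(V+M)}{N_*}\le\Big(\frac{\lambda_1}{\lambda_2}+o(1)\Big)M.$$

By Chebyshev's inequality, $X\le M$ with high probability. In that case they form a team of $X$ uniformly chosen sleepers in $\Pi$ and $\ell-X$ uniformly chosen living players outside $\Pi$. By uniformity, the team has the law of $B$ conditioned on $|B\cap\Pi|\le M$. This is within $o(1)$ of the uniform law in total variation.

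*Reduction to the game without a prophet.* Give each seat in $\Pi$ its villager program with its existing tape, and give each other seat the default actions. Under our conditioning, these programs depend only on the public history.

The team plays the strategy of Claim 1. The remaining werewolves follow their programs, and the team treats them as citizens, also when choosing night victims. With probability at least $w(N_*,\ell)-o(1)$, some member of the team outlives all the real citizens.

If $\lambda<\infty$, Claims 2(a) and 2(c) give

$$w(N_*,\ell)\ge w\big(n,\lfloor(1-\delta)^{3/2}m\rfloor\big)-\sqrt5\,\big((1-\delta)^{3/2}\lambda-\lambda_1\big)-o(1).$$

If $\lambda=\infty$, Claim 2(b) gives $w(N_*,\ell)\ge1-\sqrt2/\lambda_1$. In both cases, letting $\lambda_1$ increase to $(1-\delta)^{3/2}\lambda$ completes the proof. ∎
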